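\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\risk}{\ell_{\rm pop}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\sk}{\mathsf{sk}}

\title{Computational Separations Between Multimodal and Unimodal Learning Imply Public-Key Pseudorandom Codes}
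\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second modality, available only during training, can turn an intractable learning task into an easy one. Karchmer (ICML '24) proved that every average-case separation of this kind for binary classification yields a key agreement protocol. From the same hypothesis we obtain a much stronger object: a public-key \emph{pseudorandom error-correcting code} that tolerates any constant fraction of errors below one half. The gap between the two conclusions is provable. Binary separations do not exist relative to any crypto oracle together with $\mathsf{PSPACE}$, although such oracles provide public-key encryption and even ideal obfuscation. In particular, Karchmer's theorem has no relativizing converse. We also construct a separation with binary labels, from the hardness of learning subspaces and parities with noise; the earlier example had labels of $n+1$ bits. The restriction to binary labels matters, since two-bit labels already allow a separation from any public-key encryption scheme.
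\end{abstract}

\section{Introduction}

Training data often describe the same object in two ways, such as a picture and its caption, even when the trained model will see only one of them. Lu \cite{Lu23,Lu24} developed a theory of this situation, and showed that the extra modality can save samples and, on worst-case instances, running time. Karchmer \cite{Kar24} then studied \emph{average-case} computational separations. These are distributions over learning tasks on which a bimodal learner succeeds in polynomial time, while no polynomial-time unimodal learner does noticeably better than guessing. His work raises a basic question:
\begin{quote}
\emph{How much cryptography must a classification task contain, if a second modality is what makes it tractable?}
\end{quote}

Karchmer's main theorem gives a lower bound. Every efficiently samplable separation with labels in $\bits$, which we call a \emph{binary separation}, yields a two-message key agreement (KA) protocol. In this paper we show that the answer lies well above KA.

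Our conclusion concerns \emph{pseudorandom codes} (PRCs), introduced by Christ and Gunn \cite{CG24} to watermark language models. A public-key PRC is a public-key encryption scheme whose ciphertexts look like uniformly random strings, and can still be decrypted after a constant fraction of their bits have been flipped.

\begin{theorem}[Main theorem, informal; see Theorem \ref{thm:main}]\label{intro:main}
For every constant $\beta<1/2$, every binary separation yields a public-key pseudorandom code that corrects a $\beta$ fraction of errors.
\end{theorem}

The hypothesis is exactly Karchmer's. The bimodal learner may have only inverse-polynomial advantage, achieved with only inverse-polynomial probability, and it need not tolerate any added label noise. A public-key PRC gives two-message KA at once, so Theorem \ref{intro:main} contains his theorem.

To measure the improvement we use \emph{crypto oracles} \cite{LMW25}, which are efficient stateless algorithms with access to a secret random function. They can implement public-key encryption, generic multilinear groups and ideal obfuscation. Garg, Gunn and Wang \cite{GGW25} showed that they cannot provide PRCs. Theorem \ref{intro:main} lets us bring their method to multimodal learning.

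\begin{theorem}[Informal; see Theorem \ref{thm:oracle}]\label{intro:oracle}
Relative to any crypto oracle together with $\mathsf{PSPACE}$, with probability one there is no binary separation. In particular, there is an oracle relative to which public-key encryption exists and binary separations do not.
\end{theorem}

One may now wonder whether binary separations exist at all. The example in \cite{Kar24}, based on learning parity with noise (LPN), has labels of $n+1$ bits, so the KA theorem does not apply to it. We give a binary example, using also the problem of learning a subspace with noise (LSN) \cite{DKL09,CIMR25}.

\begin{theorem}[Informal; see Theorem \ref{thm:sep}]\label{intro:sep}
Under the LSN and LPN assumptions of Definition \ref{def:assumptions}, there is a binary separation. Its extra modality has $O(\log n)$ bits, and its bimodal learner attains the optimal risk $1/n$.
\end{theorem}

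\paragraph{Interpreting Theorem \ref{intro:main}.}
Karchmer reads his result as evidence that super-polynomial computational advantages are rare in natural data. Our results strengthen this evidence for binary classification. Data exhibiting a separation must have structure that cannot be produced even by black-box use of ideal obfuscation.

\paragraph{On the length of the labels.}
When labels have two bits and the loss is the fraction of wrong bits, any public-key encryption scheme gives a separation (Proposition \ref{prop:two}). So Theorem \ref{intro:oracle} is false for two-bit labels, and no relativizing proof extends Theorem \ref{intro:main} to them.

\paragraph{On low-noise LPN.}
The assumptions of Theorem \ref{intro:sep} are stronger than the one in \cite{Kar24}, which is polynomial hardness of LPN at noise rate $n^{-1/2}$. By Theorem \ref{intro:main}, a binary separation from that assumption alone would give a public-key PRC from it, and we know of no such code.

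\subsection{The Main Ideas of the Constructions}

\paragraph{Theorem \ref{intro:main}.}
We start from the two-message pattern of \cite{PS08,Kar24}. The receiver samples pairs $(x_i,y_i)$ and publishes the $y_i$. The sender labels them with a fresh random concept. The labels look uniform to an outsider, but the receiver can recognize them by running the bimodal learner. The difficulty is noise: a learner that uses $k$ examples can be relied on only when labels are flipped at a rate well below $1/k$. Protecting the labels with an ordinary error-correcting code would destroy their pseudorandomness.

Two observations overcome this. First, the labels tolerate a very high rate of \emph{erasures}. They remain pseudorandom for any polynomial number of examples, while the learner needs only $k$ of them and does not care which. Second, errors can be traded for erasures without any visible redundancy. We replace each label by a random $B$-bit block whose majority is that label, and the receiver discards every block that does not arrive as $0^B$ or $1^B$. A block survives with probability $2^{1-B}$, and a surviving block is wrong with probability $e^{-\Omega(B)}$. For a suitable $B=O(\log k)$, the survivors are both numerous enough and clean enough for the learner.

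\paragraph{Theorem \ref{intro:sep}.}
The task is to learn a noisy parity. The inputs are pseudorandom, but a small fraction of them lie in hidden affine subspaces of low dimension. The extra modality identifies these inputs. Their dimension is so low that Gaussian elimination overcomes the label noise.

\subsection{Related Work}

The closest work is \cite{Kar24}, and we know of no stronger consequence of its separations in the literature. Its protocol is related to that of Pietrzak and Sj\"odin \cite{PS08}, who obtained KA from a weak pseudorandom function that becomes insecure when the coins used to sample its inputs are revealed. Neither work considers noisy channels. As noted in \cite{Kar24}, bimodal learning coincides with learning using privileged information \cite{VV09}, so our results apply to that model too.

Christ and Gunn \cite{CG24} construct PRCs from subexponential LPN, or from LPN and planted XOR. Golowich and Moitra \cite{GM24} obtain secret-key PRCs from weak pseudorandom functions that depend on few input bits; we assume no such structure. One-way functions suffice for secret-key PRCs at any sub-constant error rate \cite{GG25}, whereas constant rates face black-box barriers \cite{GGW25,DMR25}. Conversely, secret-key PRCs do not give KA in a black-box way \cite{Yam26,Sep26}. Theorem \ref{intro:main} shows that a binary separation gives both of these incomparable primitives.

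We borrow several tools. Majority encoding is used in \cite{CG24} to obtain robustness to deletions from a code that is already robust to substitutions. We use it with a different decoder, to obtain robustness to substitutions in the first place. Keeping only unanimous blocks is in the spirit of Maurer's advantage distillation \cite{Mau93}. Randomizing errors with a pad and a permutation is standard, and appears in \cite{CG24}. The proof of Theorem \ref{intro:oracle} follows the hypercontractivity argument of \cite{GGW25}. Their theorem averages over the oracle, and we replace their entropy estimate by a truncation in order to treat a fixed oracle.

\section{Technical Overview}

All objects are indexed by a parameter $n$ and are represented by strings of length $\poly(n)$. Algorithms are probabilistic, and are clocked so that they return a well-formed output on every input. Sums of bits are taken modulo 2, and $\log$ is to base 2. We ignore the exponentially small errors of sampling with fair coins.

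\subsection{Average-Case Bimodal Learning}

We use the model of \cite{Kar24}. A task $\mu=(\chi,\eta,\zeta)$ consists of a distribution $\chi$ on a modality $\cX$, a distribution $\eta$ on probabilistic maps from $\cX$ to a modality $\cY$, and a distribution $\zeta$ on probabilistic maps from $\cY$ to a label set $\cZ$. An instance $\rho\sim\mu$ is obtained by drawing $\phi\sim\eta$ and $\psi\sim\zeta$ independently. A datapoint $(x,y,z)\sim\rho$ is then generated, with fresh coins, as
\[
x\sim\chi,\qquad y=\phi[x],\qquad z=\psi[y].
\]
The unimodal tasks $\rho_{\cX,\cZ}$ and $\rho_{\cY,\cZ}$ are the marginals on $(x,z)$ and $(y,z)$. The task is \emph{samplable} if $\chi,\eta,\zeta$ can be sampled, and the sampled maps evaluated, in polynomial time.

A hypothesis $h$ is a circuit. Its risk $\risk(h)$ is the expected fraction of label bits that it predicts wrongly on a fresh datapoint. We write $\cor(h)=1-2\risk(h)$.

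\subsection{Computational Separations}

\begin{definition}[\cite{Kar24}]\label{def:sep}
A task $\mu$ is a \emph{separation} if the following hold. Probabilities are over $\rho\sim\mu$, the data and the learner's coins.
\begin{itemize}
\item There are a polynomial $p$ and a time-$p(n)$ algorithm $A$ such that, for all large $n$, given $p(n)$ datapoints from $\rho$, with probability at least $1/p(n)$ the algorithm outputs $h:\cY\to\cZ$ with $\risk(h)\le 1/2-1/p(n)$.
\item Both unimodal tasks are \emph{hard}. That is, for every polynomial $t$ and every time-$t(n)$ algorithm given $t(n)$ datapoints of the unimodal task, for all large $n$ the probability that it outputs $h$ with $\risk(h)\le 1/2-1/t(n)$ is at most $1/t(n)$.
\end{itemize}
A \emph{binary separation} is a samplable separation with $\cZ=\bits$.
\end{definition}

The next lemma is the usual equivalence of unpredictability and pseudorandomness \cite{Yao82,BFKL93}, which is also used in \cite{Kar24}. Appendix \ref{apx:yao} gives a proof.

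\begin{lemma}\label{lem:yao}
Let $\cZ=\bits$. The task $\rho_{\cY,\cZ}$ is hard if and only if, for every polynomial $M$, a sample $(y_i,z_i)_{i\le M}$ from a single $\rho\sim\mu$ is computationally indistinguishable from $(y_i,u_i)_{i\le M}$, where the $u_i$ are independent uniform bits. The same holds with $\cX$ in place of $\cY$.
\end{lemma}

\subsection{Pseudorandom Codes}

A \emph{channel} is a randomized, length-preserving map on strings. It may be inefficient, but it does not receive the keys. It is \emph{$\beta$-bounded} if, on a uniform input, it changes at most a $\beta$ fraction of the bits, except with negligible probability. The channel $\BSC_\theta$ flips each bit independently with probability $\theta$.

\begin{definition}[\cite{CG24}]
A \emph{$\beta$-robust public-key PRC} with message length $\lambda(n)$ and block length $N(n)$ is a triple of polynomial-time algorithms $(\Gen,\Enc,\Dec)$ with the following properties, where $(\pk,\sk)\leftarrow\Gen(1^n)$.
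\begin{itemize}
\item \emph{Robustness.} For every $m\in\bits^\lambda$ and every $\beta$-bounded channel $\mathcal E$, we have $\Dec(\sk,\mathcal E(\Enc(\pk,m)))=m$ except with negligible probability.
\item \emph{Soundness.} For every fixed string $c$, we have $\Dec(\sk,c)=\bot$ except with negligible probability.
\item \emph{Pseudorandomness.} A polynomial-time algorithm given $\pk$ has negligible advantage in distinguishing the oracle $\Enc(\pk,\cdot)$ from an oracle that answers every query with a fresh uniform $N$-bit string.
\end{itemize}
\end{definition}

No PRC is $1/2$-robust, because a channel can then replace each codeword by the nearer of $0^N$ and $1^N$. The range of $\beta$ in Theorem \ref{intro:main} is therefore optimal.

\section{An Average-Case Separation with Binary Labels}\label{sec:sep}

This section is independent of the proof of the main theorem. Put $L=\lfloor\sqrt{\log n}\rfloor$ and $D=2^Ln\le n^2$.

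\begin{definition}[Assumptions]\label{def:assumptions}
Each assumption says that polynomial-size circuits cannot distinguish any polynomial number of the following samples from uniform ones.
\begin{itemize}
\item \emph{LSN} (with parameter $d$). A random $d$-dimensional subspace $V\subset\F_2^{2d}$ is fixed. Each sample is uniform in $V$ with probability $\vartheta(d)=2^{-\lfloor\sqrt{\log d}/2\rfloor}$, and uniform in $\F_2^{2d}$ otherwise.
\item \emph{LPN} (with parameter $n$). A uniform $w\in\F_2^D$ is fixed. Each sample is $(y,\langle w,y\rangle+e)$, with $y$ uniform in $\F_2^D$ and $e\sim\mathrm{Ber}(1/n)$.
\end{itemize}
\end{definition}

The LSN problem was introduced in \cite{DKL09} and revisited in \cite{CIMR25}; the particular parameters are ours. The best attack we know for them takes time $d^{\Theta(\sqrt{\log d})}$ \cite{CDV21}. In terms of its dimension, the LPN noise rate is $2^{\Theta(\sqrt{\log D})}/D$.

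\subsection{Construction of the Task}

Let $\cX=[D]\times\{0,\dots,L\}$, $\cY=\F_2^D$ and $\cZ=\bits$. Write $\mathbf e_i$ for the $i$th unit vector. As in \cite{Kar24}, we shift inputs by $\mathbf e_i$ to expose one coordinate of the secret at a time.
\begin{itemize}
\item $\chi$: Output $(i,j)$, where $i$ is uniform in $[D]$ and, independently, $\Pr[j\ge a]=2^{-La}$ for $0\le a\le L$.
\item $\eta$: Choose subspaces $\F_2^D=V_0\supset V_1\supset\dots\supset V_L$, each uniform among the subspaces of half the dimension of its predecessor. Thus $\dim V_L=n$. Let $\phi[(i,j)]$ be uniform in $\mathbf e_i+V_j$.
\item $\zeta$: Choose a uniform $w\in\F_2^D$. Let $\psi[y]=\langle w,y\rangle+e$, with a fresh $e\sim\mathrm{Ber}(1/n)$.
\end{itemize}

\begin{theorem}[Separation]\label{thm:sep}
Under the assumptions of Definition \ref{def:assumptions}, this task is a binary separation.
\end{theorem}
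\begin{proof}
The task is samplable. Combine Theorems \ref{thm:easy} and \ref{thm:hard}.
\end{proof}

\subsection{An Efficient Bimodal Learner}

\begin{theorem}\label{thm:easy}
A polynomial-time algorithm recovers $w$ from $4n^3D$ bimodal datapoints with probability $1-e^{-\Omega(n)}$. The hypothesis $y\mapsto\langle w,y\rangle$ has risk $1/n$.
\end{theorem}
\begin{proof}
Fix $i\in[D]$. Since $\Pr[j=L]=2^{-L^2}\ge1/n$, the Chernoff bound shows that at least $2n^2$ datapoints have $x=(i,L)$, except with probability $e^{-\Omega(n)}$. Divide the first $2n^2$ into $n$ groups of size $2n$.

Let $y_1,\dots,y_{2n}$ be the inputs in one group. The $2n-1$ vectors $y_s+y_1$, $s\ge2$, are independent and uniform in $V_L$. A union bound over the hyperplanes of $V_L$ shows that they span $V_L$, except with probability at most $2^{1-n}$. In that case, since $\mathbf e_i\in y_1+V_L$, Gaussian elimination finds a set $S$ with $\sum_{s\in S}y_s=\mathbf e_i$. This set does not depend on the label noise, so for large $n$,
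\[
\Pr\Big[\sum_{s\in S}z_s=w_i\Big]\ \ge\ \frac{1+(1-2/n)^{2n}}2\ \ge\ \frac{1+e^{-5}}2 .
\]
The groups are independent, so their majority vote is $w_i$ except with probability $e^{-\Omega(n)}$. Take a union bound over $i$.
\end{proof}

\subsection{Hardness of the Unimodal Tasks}

\begin{theorem}\label{thm:hard}
Under the assumptions of Definition \ref{def:assumptions}, both unimodal tasks are hard.
\end{theorem}
\begin{proof}
We check the condition of Lemma \ref{lem:yao}. Except with probability $2^{-n}$, the vector $w$ is not orthogonal to $V_L$, and hence not to any $V_j$. The labels are then uniform and independent given the $x$'s. This handles $\rho_{\cX,\cZ}$.

For $\rho_{\cY,\cZ}$, let $H_a$ be a polynomially long list of inputs $y=\mathbf e_i+v$, where $(i,j)\sim\chi$ and $v$ is uniform in $V_{\min(j,a)}$. Then $H_L$ is the true distribution and $H_0$ is uniform.

We show that $H_a$ and $H_{a-1}$ are indistinguishable for any $a=a(n)\in[L]$. Let $d=\dim V_a$. Since $n\le d\le n^2$, we have $\vartheta(d)\ge2^{-L}$. Take an LSN challenge with parameter $d$. Keep each vector with probability $2^{-L}/\vartheta(d)$, and replace it by a uniform one otherwise. Sample $V_1,\dots,V_{a-1}$ and fix an isomorphism $\F_2^{2d}\to V_{a-1}$. To produce an input, draw $(i,j)\sim\chi$. If $j<a-1$, take $v$ uniform in $V_j$. Otherwise let $v$ be the image of the next challenge vector. Because $\Pr[j\ge a\mid j\ge a-1]=2^{-L}$, an LSN challenge produces $H_a$. A uniform challenge produces $H_{a-1}$.

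Thus the inputs are indistinguishable from uniform. This remains true when labels are attached, since a reduction can choose $w$ itself. With uniform inputs, the labelled sample is indistinguishable from uniform by LPN. Hence $(y_i,z_i)_i$ and $(y_i,u_i)_i$ are both indistinguishable from uniform, and so from each other.
\end{proof}

\section{Pseudorandom Codes from Computational Separations}\label{sec:prc}

Let $\mu=(\chi,\eta,\zeta)$ be any binary separation. Let $A$ and $k=p(n)$ be its bimodal learner and sample size. Fix a constant $\beta<1/2$ and a polynomial message length $\lambda$, and put $\gamma=1/2-\beta$. By Definition \ref{def:sep}, the output of $A$ satisfies
\begin{equation}\label{eq:square}
\E[\cor(h)^2]\ \ge\ \delta:=4/k^3 .
\end{equation}
We work with the square so that runs in which $A$ fails cannot cancel runs in which it succeeds. Let $B$ be the least odd positive integer with
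\begin{equation}\label{eq:B}
e^{-2\gamma^2B}\le\frac{\delta}{4(k+2)},
\end{equation}
and set
\[
M=2^{B+2}(k+1),\qquad T=\lceil128n/\delta^2\rceil,\qquad N=2MBT\lambda .
\]
Since $2^B=k^{O(1/\gamma^2)}$, all of these are polynomial in $n$.

\subsection{The Code}

A codeword is made of \emph{pages}. Each page has $2M$ blocks of $B$ bits, and carries weak evidence about one bit.

\paragraph{Construction 1 (one page).}
\begin{enumerate}
\item \emph{Keys.} Draw $\phi\sim\eta$. For $i\in[2M]$, draw $x_i\sim\chi$ and $y_i=\phi[x_i]$. The public key is $(y_i)_i$, and the secret key is $(x_i,y_i)_i$.
\item \emph{Encoding a bit $b$.} Draw a fresh $\psi\sim\zeta$, and let $z_i=\psi[y_i]$. Put $v_i=z_i$ for $i\le M$, and $v_i=z_i+b$ for $i>M$. Let block $i$ be an independent uniform $B$-bit string with majority $v_i$.
\item \emph{Reading.} Call $i$ \emph{kept} if the received block $i$ is $0^B$ or $1^B$, and in that case let $v_i'$ be its repeated bit. If fewer than $k+1$ indices in $[M]$ are kept, or no index above $M$ is kept, the vote is $0$.
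\item \emph{Voting.} Otherwise, run $A$ on the triples $(x_i,y_i,v_i')$ for the first $k$ kept indices, and obtain $h$. Let $s$ be the $(k+1)$st kept index, and let $s'$ be the first kept index above $M$. The vote is
\[
(-1)^{h(y_s)+v'_s}\cdot(-1)^{h(y_{s'})+v'_{s'}} .
\]
\end{enumerate}

\paragraph{Construction 2 (the code).}
\begin{enumerate}
\item $\Gen$ draws independent page keys for all $(j,t)\in[\lambda]\times[T]$, a uniform permutation $\pi$ of the $N$ coordinates, and a uniform pad $\sigma\in\bits^N$. The key $\pk$ consists of $\pi$, $\sigma$ and the public page keys. The key $\sk$ also includes the secret page keys.
\item $\Enc(\pk,m)$ encodes the bit $m_j$ on page $(j,t)$, independently for all $(j,t)$. It concatenates the pages into a string $W$, and outputs $\pi(W)+\sigma$.
\item $\Dec(\sk,c)$ outputs $\bot$ if $|c|\ne N$. Otherwise it splits $\pi^{-1}(c+\sigma)$ into pages, and computes the average $\nu_j$ of the votes of pages $(j,1),\dots,(j,T)$. If $|\nu_j|<\delta/8$ for some $j$, it outputs $\bot$. Otherwise it outputs the message $m$ with $(-1)^{m_j}=\mathrm{sign}(\nu_j)$.
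\end{enumerate}

\begin{theorem}[Main theorem]\label{thm:main}
For every binary separation $\mu$, every constant $\beta<1/2$ and every polynomial $\lambda$, Construction 2 is a $\beta$-robust public-key PRC with message length $\lambda$.
\end{theorem}
\begin{proof}
The algorithms run in polynomial time because $\mu$ is samplable. Theorem \ref{thm:correct} gives robustness and soundness, and Theorem \ref{thm:secure} gives pseudorandomness.
\end{proof}

The proof uses all algorithms as black boxes, so it holds relative to any oracle. It never uses the hardness of $\rho_{\cX,\cZ}$.

\subsection{Correctness of the Code}

We first show that a block turns errors into erasures.

\begin{lemma}\label{lem:block}
Let $0\le\theta\le\beta$ and $v\in\bits$. Send a uniform $B$-bit string with majority $v$ through $\BSC_\theta$. The result is $0^B$ or $1^B$ with probability exactly $2^{1-B}$. Given this event, its repeated bit differs from $v$ with probability
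\[
\xi=\Pr[\mathrm{Bin}(B,\theta)>B/2]\le e^{-2\gamma^2B}.
\]
In particular, neither probability depends on $v$.
\end{lemma}
\begin{proof}
Fix the error vector $e$. The received block is $a^B$ exactly when the sent block is $a^B+e$. Since $B$ is odd, this string has majority $a+\maj(e)$. So it can have been sent only for $a=v+\maj(e)$, and for that $a$ it is sent with probability $2^{1-B}$.

This probability is the same for every $e$. Hence conditioning on a constant received block leaves the distribution of $e$ unchanged. The repeated bit is wrong exactly when $\maj(e)=1$, and Hoeffding's inequality bounds the probability of this.
\end{proof}

\begin{lemma}\label{lem:vote}
Let $0\le\theta\le\beta$. Draw page keys, encode $b$, and send the page through $\BSC_\theta$. Then $\E[(-1)^b\cdot\mathrm{vote}]\ge\delta/4$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:block}, the reader's information can be generated as follows. Each index is kept with probability $2^{1-B}$, and each kept bit $v_i$ is flipped with probability $\xi$. These choices are independent of one another, of $\phi$ and $\psi$, and of all the triples $(x_i,y_i,z_i)$.

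The number of kept indices in each half has mean $8(k+1)$ and variance at most $8(k+1)$. By Chebyshev's inequality it is below $k+1$ with probability at most $8/(49(k+1))<1/4$. So with probability at least $1/2$ there are enough kept indices to reach the voting step. Otherwise the vote is $0$.

Condition on any kept set for which the voting step is reached. The pair $(\phi,\psi)$ still defines an instance $\rho\sim\mu$. Given $\rho$, the $k+2$ triples $(x_i,y_i,z_i)$ at the indices used are independent datapoints from $\rho$. Let $\mathrm{vote}^*$ be the vote computed with $v_i$ in place of $v_i'$, using the same coins, and let $h$ be the hypothesis obtained in this computation. Then
\[
(-1)^b\cdot\mathrm{vote}^*=(-1)^{h(y_s)+z_s}\cdot(-1)^{h(y_{s'})+z_{s'}} .
\]
Given $\rho$ and $h$, the two factors are independent and each has mean $\cor(h)$. By \eqref{eq:square}, their product has expectation at least $\delta$.

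The true vote differs from $\mathrm{vote}^*$ only if one of the $k+2$ bits was flipped. By \eqref{eq:B} this has probability at most $(k+2)\xi\le\delta/4$, and the difference is at most $2$. So the conditional expectation of $(-1)^b\cdot\mathrm{vote}$ is at least $\delta/2$. The lemma follows.
\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
Construction 2 is robust to every $\beta$-bounded channel. Moreover, every fixed string is decoded to $\bot$ with probability at least $1-2e^{-n}$, and this second statement holds for any task and any algorithm $A$.
\end{theorem}
\begin{proof}
We use the following case of Hoeffding's inequality. An average of $T$ independent variables in $[-1,1]$ deviates from its mean by $\delta/8$ or more with probability at most $2e^{-T\delta^2/128}\le2e^{-n}$.

\emph{Independent errors.} Suppose that the decoder's pages are $\BSC_\theta(W)$, where $\theta\le\beta$. Different pages have independent keys, concepts and noise, so their votes are independent. By Lemma \ref{lem:vote}, $\E[(-1)^{m_j}\nu_j]\ge\delta/4$ for each $j$. Hence decoding fails with probability at most $2\lambda e^{-n}$.

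\emph{Errors of fixed weight.} Suppose instead that $W$ is corrupted by an independent uniform vector of weight $a\le\beta N$. This is the noise of $\BSC_{a/N}$ conditioned on having weight $a$. Since $a$ is a mode of $\mathrm{Bin}(N,a/N)$, that event has probability at least $1/(N+1)$. So decoding fails with probability at most $2\lambda(N+1)e^{-n}$.

\emph{Bounded channels.} Let $\mathcal E$ be $\beta$-bounded. Because of the pad, $c=\pi(W)+\sigma$ is uniform and independent of the tuple consisting of $\pi$, $W$ and the page keys. The error $e=\mathcal E(c)+c$ is therefore independent of this tuple, and has weight at most $\beta N$ except with negligible probability. The decoder's pages are $W+\pi^{-1}(e)$. Given $e$, the vector $\pi^{-1}(e)$ is uniform among vectors of its weight, and independent of $W$ and the page keys. So the previous case applies.

\emph{Soundness.} For fixed $c\in\bits^N$, the string $\pi^{-1}(c+\sigma)$ is uniform and independent of the page keys. Complementing the second half of a page preserves the uniform distribution and negates the vote. So the votes are independent with mean zero, and $\Pr[|\nu_1|\ge\delta/8]\le2e^{-n}$.
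\end{proof}

\subsection{Security of the Code}

\begin{theorem}[Security]\label{thm:secure}
If $\rho_{\cY,\cZ}$ is hard, then Construction 2 is pseudorandom.
\end{theorem}
\begin{proof}
Let a polynomial-time adversary make at most $Q$ queries and have advantage $\epsilon$. Its answers are built from at most $J=Q\lambda T$ pages, which we number in order of generation. In hybrid $a$, the first $a$ pages are uniform strings and the rest are generated honestly. Hybrid $0$ is the oracle $\Enc(\pk,\cdot)$, and hybrid $J$ is the uniform oracle.

We build a distinguisher for Lemma \ref{lem:yao}. Its input is $(y_i,z_i)_{i\le2M}$, with labels that are either genuine or uniform. It chooses $a\in[J]$ uniformly, and uses $(y_i)_i$ as the public page key under which page $a$ is to be encoded. It draws $\pi$, $\sigma$ and all other page keys itself, and runs the adversary. Pages are produced as follows.
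\begin{itemize}
\item Pages before $a$ are uniform.
\item Page $a$ is encoded using the input labels $z_i$.
\item Pages after $a$ are encoded honestly. This requires only the public page keys and fresh samples from $\zeta$, also when the page key is the input $(y_i)_i$.
\end{itemize}
With genuine labels this is hybrid $a-1$. With uniform labels, the bits $v_i$ of page $a$ are uniform and independent of the adversary's view so far, whatever bit is encoded. Each majority value is taken by exactly half of all $B$-bit strings, so page $a$ is uniform and we obtain hybrid $a$. The distinguisher therefore has advantage $\epsilon/J$. By Lemma \ref{lem:yao}, $\epsilon$ is negligible.
\end{proof}

\section{Separations and Generic Cryptography}

\subsection{One-Bit Labels}

A \emph{crypto oracle} \cite{LMW25} is a function $\mathcal B^R$, where $\mathcal B$ is a stateless deterministic polynomial-time machine and $R:\bits^*\to\bits$ is a uniformly random function. Algorithms may query $\mathcal B^R$, but not $R$ itself. Relative to an oracle, all samplers, maps, learners and hypotheses in Definition \ref{def:sep} may query it.

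\begin{theorem}\label{thm:oracle}
For every $\mathcal B$, with probability one over $R$, there is no binary separation relative to $(\mathcal B^R,\mathsf{PSPACE})$. For a suitable $\mathcal B$, public-key encryption exists relative to the same oracle with probability one.
\end{theorem}
\begin{proof}
See Appendix \ref{apx:oracle}.
\end{proof}

\subsection{Two-Bit Labels}

With two-bit labels, each bit can be unpredictable while their sum carries a ciphertext in the open. This makes separations easy to build.

\begin{proposition}\label{prop:two}
If public-key encryption exists, then there is a samplable separation with $\cZ=\bits^2$. This implication relativizes.
\end{proposition}
\begin{proof}
Let $E$ be the encryption algorithm, with ciphertexts of length $l$ for $n$-bit messages. Let $F_\kappa:\bits^n\to\bits$ be a pseudorandom function with an $n$-bit key, which exists by \cite{HILL99,GGM86}. The input $x$ is a uniform string as long as a secret key. The map $\phi$ holds a random key pair and outputs $y=(\pk,x+\sk,i,r)$, with fresh uniform $i\in[l]$ and $r\in\bits^n$. The map $\psi$ holds a random $\kappa$ and encryption coins $\omega$. It reads $\pk$ from $y$, computes $c=E(\pk,\kappa;\omega)$, and outputs $(F_\kappa(r),F_\kappa(r)+c_i)$.

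From $nl$ bimodal datapoints one reads off $\sk$ and all of $c$, decrypts $\kappa$, and attains risk $0$, except with negligible probability.

Now take a polynomial-time learner for either unimodal task. Test its hypothesis $h$ on a random label coordinate of each of two fresh datapoints, and multiply the two $\pm1$ outcomes. The product has mean $\E[\cor(h)^2]$. Each of $x$ and $x+\sk$ alone is uniform, so this experiment can be simulated from $\pk$, $c$ and access to $F_\kappa$. The mean therefore changes negligibly if we first replace $c$ by an encryption of $0^n$, and then replace $F_\kappa$ by a random function. After this, the last tested bit is uniform and independent of the rest of the experiment, unless its $r$ has occurred before. So $\E[\cor(h)^2]$ is negligible, and hardness follows by Markov's inequality.
\end{proof}

\section{Conclusion}

A binary classification task that separates bimodal from unimodal learning contains a public-key pseudorandom code. The reason is that a learner can use any sufficiently large random subset of the examples, and this tolerance of erasures can be exchanged for tolerance of errors. Consequently such tasks cannot be built from key agreement, or from any crypto oracle, by relativizing methods. They can be built from concrete assumptions about noisy linear algebra.

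\paragraph{Future work.}
We do not prove a converse to Theorem \ref{thm:main}. A PRC has a fixed block length, whereas one concept must label any polynomial number of inputs, so separations may be stronger still. We also leave open whether separations give codes robust to channels that see the public key, and whether Theorem \ref{thm:sep} holds under LPN alone.

\appendix

\section{Proof of Lemma \ref{lem:yao}}\label{apx:yao}

Suppose first that $\mathcal D$ distinguishes the two samples. Let $P_j$ be its acceptance probability when the first $j$ labels are genuine and the rest are uniform. Negating $\mathcal D$ if necessary, we have $P_M-P_0\ge\epsilon$ for infinitely many $n$, where $\epsilon$ is an inverse polynomial.

The learner takes $M$ datapoints and chooses $j\in[M]$ uniformly. It replaces labels $j,\dots,M$ by uniform bits $u_j,\dots,u_M$, and fixes random coins for $\mathcal D$. Its hypothesis $h$, on input $y$, runs $\mathcal D$ on this sample with $y$ in place of $y_j$. It outputs $u_j$ if $\mathcal D$ accepts, and $1+u_j$ otherwise.

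Fix $j$, and let $(y,z)$ be a fresh datapoint. Given $u_j=z$, the distinguisher accepts with probability $P_j$. Let $P'$ be its acceptance probability given $u_j\ne z$. Then $P_{j-1}=(P_j+P')/2$, so
\[
\Pr[h(y)=z]=\tfrac12(P_j+1-P')=\tfrac12+P_j-P_{j-1}.
\]
Averaging over $j$ gives $\E[\cor(h)]\ge2\epsilon/M$. Since $\cor(h)\le1$, we get $\cor(h)\ge\epsilon/M$ with probability at least $\epsilon/M$. This violates hardness for any polynomial $t$ exceeding both $2M/\epsilon$ and the learner's running time.

Conversely, suppose that a time-$t$ learner violates hardness. Given $t+2$ labelled points, train it on the first $t$, and accept if its hypothesis is right on both or wrong on both of the last two. With uniform labels this happens with probability $1/2$. With genuine labels it happens with probability $1/2+\E[\cor(h)^2]/2$, which is at least $1/2+2/t^3$ for infinitely many $n$.

The same proof applies to $\cX$. \qed

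\section{Proof of Theorem \ref{thm:oracle}}\label{apx:oracle}

\paragraph{Setup.}
There are countably many tuples of clocked oracle machines describing a binary task and a bimodal learner, with its polynomial $p$. Fix one, and let $G$ be the set of $R$ for which it is a binary separation. It suffices to show that $\Pr[G]=0$. Suppose otherwise, and fix an integer constant $C>3/\Pr[G]$.

Apply Construction 2 with $\beta=1/3$ and $\lambda=1$. The resulting algorithms are defined for every $R$, and each causes at most $q=\poly(n)$ queries to $R$, where $q\ge1$. Until the last paragraph, ``query'' means a query to $R$. For $R\in G$ the algorithms form a PRC, by Theorem \ref{thm:main}. The soundness bound of Theorem \ref{thm:correct} holds for every $R$.

Consider the following experiment. Draw $R$, generate keys, and run the decoder on $r=(nq)^4$ independent uniform strings. Let $K$ consist of the keys and the list of all queries and answers so far, padded to a fixed length $l=\poly(n)$. Given $K$, the function $R$ is uniform outside the list. Finally, draw $c\leftarrow\Enc(\pk,0)$ and $c'\leftarrow\BSC_{1/4}(c)$. Let $\mathsf{Acc}$ be the event that $\Dec(\sk,c')\ne\bot$. Define
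\[
S_K=\{a\in\bits^N:\ \Pr[c=a\mid K]>C2^{-N}\}.
\]
This set has density at most $1/C$. We will prove
\begin{align}
\Pr[R\in G,\ c\in S_K]&\le3/C+o(1),\label{eq:one}\\
\Pr[\mathsf{Acc},\ c\notin S_K]&=o(1).\label{eq:two}
\end{align}
For each $R\in G$, robustness gives $\Pr[\mathsf{Acc}\mid R]\to1$. By dominated convergence, $\Pr[R\in G,\ \mathsf{Acc}]\to\Pr[G]$. So \eqref{eq:one} and \eqref{eq:two} imply $\Pr[G]\le3/C$, a contradiction.

\paragraph{Proof of \eqref{eq:one}.}
Given $K$, membership in $S_K$ can be decided in polynomial space, by enumerating the encoder's coins and the answers to its unlisted queries. For malformed $K$, let $S_K$ be empty. Consider the adversary that requests $Q=nlC^2$ encodings of $0$, and accepts if there is some $K'\in\bits^l$ for which at least $2Q/C$ answers lie in $S_{K'}$. It runs in polynomial time with the $\mathsf{PSPACE}$ oracle.

By Hoeffding's inequality and a union bound, it accepts uniform answers with probability at most $2^le^{-2Q/C^2}=o(1)$. Given $R$ and $K$, genuine answers are independent, and each lies in $S_K$ with probability $\tau=\Pr[c\in S_K\mid R,K]$. Whenever $\tau\ge3/C$, the adversary accepts with probability at least $1-e^{-2Q/C^2}$. Pseudorandomness therefore forces $\Pr[\tau\ge3/C\mid R]\to0$ for each $R\in G$. Dominated convergence gives \eqref{eq:one}.

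\paragraph{Proof of \eqref{eq:two}.}
This part follows \cite{GGW25}. Draw $R'$ from the distribution of $R$ given $K$, independently of everything else given $K$. Let $\mathsf{Acc}'$ be the event that the decoder, run on $c'$ with $R'$, does not output $\bot$. Let $\mathsf{Hit}$ be the event that this run makes an unlisted query which the encoder also made.

Let $R''$ agree with $R$ on the encoder's queries, and with $R'$ elsewhere. Given $K$, the encoder's view and $c'$, the function $R''$ has the same distribution as $R$. With the same coins, the decoder behaves identically under $R'$ and $R''$ unless $\mathsf{Hit}$ occurs. Hence
\[
\Pr[\mathsf{Acc},\ c\notin S_K]\le\Pr[\mathsf{Acc}',\ c\notin S_K]+\Pr[\mathsf{Hit},\ c\notin S_K].
\]
Given $K$, the string $c$ is independent of $R'$, and outside $S_K$ its probabilities are at most $C$ times uniform. A uniform $c$ gives a uniform $c'$, and $(K,R')$ is distributed as $(K,R)$. So soundness bounds the first term by $2Ce^{-n}$.

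For the second term, fix $K$. For each unlisted point $u$, define two functions from $\bits^N$ to $[0,1]$:
\begin{align*}
f_u(a)&=\Pr[\text{the decoder, run on $a$ with $R'$, queries }u\mid K],\\
g_u(a)&=\Pr[\text{the encoder queries }u\mid K,\ c=a].
\end{align*}
Set $g_u(a)=0$ if the conditioning event is null. Let $\mathcal Nf(a)=\E[f(\BSC_{1/4}(a))]$, and take norms and inner products under the uniform distribution. Since $\sum_ug_u\le q$ pointwise, we have $\sum_u\|g_u\|_2^2\le q$. The hypercontractive inequality \cite[Chapter 9]{OD14} states that $\|\mathcal Nf\|_2\le\|f\|_{5/4}$ for every real function $f$. For $0\le f\le1$, the right side is at most $\|f\|_1^{4/5}$. Given $K$ and $c$, the encoder's queries are independent of the decoder's run with $R'$. A union bound and the Cauchy--Schwarz inequality thus give
\begin{equation}\label{eq:hit}
\Pr[\mathsf{Hit},\ c\notin S_K\mid K]\le C\sum_u\langle g_u,\mathcal Nf_u\rangle\le C\sqrt q\,\Big(\sum_u\|f_u\|_1^{8/5}\Big)^{1/2}.
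\end{equation}

For any point $u$, let $\alpha_u=\alpha_u(R,\sk)$ be the probability that the decoder, run with $R$ on a uniform string, queries $u$. Then $\sum_u\alpha_u\le q$, and $\|f_u\|_1=\E[\alpha_u\mid K]$ for unlisted $u$. Given $R$ and $\sk$, the point $u$ is unlisted with probability at most $(1-\alpha_u)^r$. By Jensen's inequality,
\[
\E\sum_{u\text{ unlisted}}\|f_u\|_1^{8/5}\ \le\ \E\sum_u\alpha_u^{8/5}(1-\alpha_u)^r\ \le\ q\,r^{-3/5},
\]
where the last step uses $(r\alpha)^{3/5}e^{-r\alpha}\le1$. Averaging \eqref{eq:hit} over $K$, and using concavity of the square root, bounds the second term by $Cq\,r^{-3/10}=o(1)$. This proves \eqref{eq:two}, and with it the first assertion of the theorem.

\paragraph{An oracle with public-key encryption.}
Use disjoint parts of $R$ to define, for each $n$, independent random functions $R_1,R_2,R_3$ with $n$-bit outputs. On $n$-bit arguments, let $\mathcal B$ offer the three operations
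\[
s\mapsto R_1(s),\qquad (a,\omega)\mapsto\big(R_2(a,\omega),\,R_3(a,R_2(a,\omega))\big),\qquad (s,t)\mapsto R_3(R_1(s),t).
\]
The receiver draws $s$ and publishes $a=R_1(s)$. The sender draws $\omega$ and sends $t=R_2(a,\omega)$. Both obtain $R_3(a,t)$.

The oracle reads this value only on a call containing a preimage of $a$ under $R_1$, or of $t$ under $R_2(a,\cdot)$. So an eavesdropper making $Q$ calls outputs it with probability $O((Q+1)2^{-n})$, averaged over $R$, regardless of its computing power. By Markov's inequality and the Borel--Cantelli lemma, for almost every $R$, each of the countably many polynomial-time eavesdroppers succeeds with negligible probability. Masking a message bit with a Goldreich--Levin hard-core bit \cite{GL89} of $R_3(a,t)$ gives public-key encryption. \qed

\end{document}
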